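# The Price of Monotonic Improvement in Federated Reinforcement Learning: Local Training Collapses to One Gradient Step

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated Reinforcement Learning (FRL) saves communication by letting agents train locally before a server averages their models. With heterogeneous environments, the average can be worse than the policy that was broadcast. Methods such as FedProx and FedKL try to prevent this by penalizing local training. This paper determines what any modification of local training can achieve. Each agent may compute an arbitrary bounded update from its environment and the broadcast model. We ask only that a round leave a uniquely optimal policy in place, which monotonic improvement implies. We prove that this holds if and only if local training equals one preconditioned policy gradient step, with a preconditioner that ignores the agent's transitions and rewards. This is true for a fixed number of agents and arbitrarily similar transition kernels. As a consequence, every such method needs a number of rounds exponential in the effective horizon, even when all agents are identical and know the optimal policy. If a drift of $\delta$ per round is tolerated, order $1/\delta$ rounds are needed, up to an exponential cap, and simple damping attains this within a logarithmic factor. Finally, the obstruction disappears if each agent also uploads one weight per state. Visitation frequencies are the only weights that make the KL-penalized step drift-free, and they reduce the exponential number of rounds to a linear one.**

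## I. Introduction

Federated Learning (FL) trains one model on many devices without collecting their data. Communication is its main cost, so FedAvg [2] lets each device take many training steps between two aggregations. When the data are heterogeneous, the local models drift toward different solutions. A standard remedy keeps the averaging step and adds a penalty to the local objective, as in FedProx [3].

In Reinforcement Learning (RL), the guarantee traditionally sought for a policy update is monotonic improvement [4], [5]. Xie and Song [1] brought this goal to Federated RL (FRL). They asked how an agent should train locally so that the global return improves. Their answer, FedKL, penalizes the divergence between the local and global policies. They proved that an idealized version is monotone and observed that a practical version is fast. However, the idealized version never changes the policy at ordinary discount factors (Remark 1). This leaves their underlying question open: can any form of local training, followed by averaging, be both monotone and fast?

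Later work on heterogeneous FRL has analyzed particular algorithms. QAvg and PAvg [6], federated policy iteration [7], and federated softmax policy gradient [8] approach the optimum up to a heterogeneity term. Momentum methods reach stationary points [9]. The negative results closest to ours also concern particular updates. In supervised FL, FedAvg and FedProx have incorrect fixed points [10], and trade-offs between speed and bias are known for families of local updates, mainly on quadratic losses [11], [12]. In centralized RL, gradient ascent can be exponentially slow [13], [14]. None of these results excludes a better penalty or local optimizer.

We treat all local training procedures at once. Write $H=1/(1-\gamma)$ for the effective horizon. Our contributions are as follows.

- We characterize the local rules that leave optimal policies fixed. They are exactly the single preconditioned gradient steps (Theorem 1).
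- We prove that every such rule needs $|\mathcal A|^{H-O(1)}/H^2$ rounds on a task with identical agents (Theorem 2). We extend this to rules with nonzero drift, where our bound is tight up to a factor $O(\log H)$ (Theorem 3), and to nonlinear servers (Theorem 4).
- We show that weighting the local models by visitation frequency is the unique state-wise repair of the KL-penalized step (Corollary 3). The resulting algorithm is monotone under arbitrary heterogeneity and solves the same task in $O(H\log|\mathcal A|)$ rounds (Theorem 5).

The closest relative of Theorem 1 is Osband's principle in statistics [15], by which two estimating equations for the same quantity differ by a matrix factor. That principle needs a convex class of distributions and an equation that identifies the target. Neither is available here: our class of federations is not closed under mixing, and a zero gradient does not imply optimality. We overcome this with a construction based on the positivity argument behind temporal-difference learning [16]. The hard task is a standard vanishing-gradient example [4], [13]. The positive result combines a surrogate bound of the kind in [17], the natural gradient analysis of [13], and the idea of aggregating surrogates or Fisher matrices [18], [19]. Its role is to show what must change for the lower bounds to disappear.

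## II. Preliminaries

### A. Federated Reinforcement Learning

Fix finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, and a discount factor $\gamma\in(0,1)$. A Markov Decision Process (MDP) is a triple $\mathcal M=(\mu,P,r)$ consisting of an initial distribution, a transition kernel, and rewards $r(s,a)\in[-1,1]$. We allow $\sum_{s'}P(s'|s,a)<1$, in which case the missing mass ends the episode. The expected discounted return of a stationary policy $\pi$ is $\eta_{\mathcal M}(\pi)$. A policy is *fully mixed* if all its entries are positive.

A *federation* is a list of MDPs $\mathcal M_1,\dots,\mathcal M_N$ with positive weights $q_n$ that sum to one. Its objective is
$$\eta(\pi)=\sum_{n=1}^N q_n\eta_{\mathcal M_n}(\pi),\qquad \eta^*=\max_\pi\eta(\pi).$$
Let $\mathfrak F(N,\varepsilon,\mu)$ be the class of federations with $N$ equally weighted agents, a common initial distribution $\mu$, and
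$$\|P_n-P_k\|:=\max_{s,a}\|P_n(\cdot|s,a)-P_k(\cdot|s,a)\|_1\le\varepsilon\quad\text{for all }n,k.$$
Rewards may differ within this class. Corollary 2 treats common rewards.

### B. Policy Gradients

Let $\rho^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$ be the visitation frequency. Let $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ be the value, action-value and advantage functions. A subscript names the MDP or agent. We write $\langle\pi',A\rangle_s=\sum_a\pi'(a|s)A(s,a)$, and use the same subscript for divergences at state $s$. The performance difference identity [4] is
$$\eta_{\mathcal M}(\pi')-\eta_{\mathcal M}(\pi)=\sum_s\rho^{\pi'}_{\mathcal M}(s)\langle\pi',A^\pi_{\mathcal M}\rangle_s.\tag{1}$$

Differences of policies lie in the space $\mathcal T$ of $|\mathcal S|\times|\mathcal A|$ matrices with zero row sums. Let $e_{s,a}\in\mathcal T$ have row $s$ equal to $\mathbf 1[\,\cdot=a]-1/|\mathcal A|$, and all other rows zero. By (1), the gradient of $\eta_{\mathcal M}$ in $\mathcal T$ is
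$$g_{\mathcal M}(\pi)=\sum_{s,a}\rho^\pi_{\mathcal M}(s)\big(Q^\pi_{\mathcal M}(s,a)-b(s)\big)e_{s,a},\tag{2}$$
where the baseline $b$ is arbitrary.

### C. Local Training and Model Averaging

Policies $\pi_\theta$ are indexed by a convex set $\Theta\subseteq\mathbb R^m$. The parameters may be the policy table, softmax logits, or network weights.

**Definition 1** (Local rule). A local rule assigns to each MDP $\mathcal M$ and broadcast model $\theta$ an update $u(\mathcal M,\theta)$ with $\theta+u(\mathcal M,\theta)\in\Theta$. One round produces
$$\theta^+=\theta+\sum_n q_n\,u(\mathcal M_n,\theta).$$

An agent may thus know its MDP exactly and run any optimizer with any penalty for any length of time. We assume no continuity. The rule may change between rounds, and in Theorems 1 and 2 it may depend on $N$, $\varepsilon$ and $\mu$.

**Definition 2** (Monotone and drift-free rules). Fix a class of federations, and consider all $\theta$ for which $\pi_\theta$ is fully mixed. A rule is *monotone* if $\eta(\pi_{\theta^+})\ge\eta(\pi_\theta)$ for every federation in the class. It is *drift-free* if $\theta^+=\theta$ for every federation in the class whose unique optimal policy is $\pi_\theta$.

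For injective parameterizations, such as policy tables and centered logits, every monotone rule is drift-free. Drift-freeness is also necessary for a time-invariant continuous rule to converge to these optima, since its limits are fixed points.

**Remark 1.** In Algorithm 1 of [1], agent $n$ maximizes a penalized objective $h_n$ that vanishes at the broadcast policy $\pi$. Its coefficients use information from all agents, so we examine it directly. Theorem 1 and Appendix C of [1] give
$$h_n(\pi')\le\sum_kq_k\sum_s\rho_k^\pi(s)\Big[\langle\pi',A_k^\pi\rangle_s-4\gamma H^2\epsilon_kD_{TV}(\pi\|\pi')_s\Big],$$
where $\epsilon_k=\max_{s,a}|A^\pi_k(s,a)|$. On the other hand, $\langle\pi',A^\pi_k\rangle_s\le2\epsilon_kD_{TV}(\pi\|\pi')_s$. All states are assumed reachable in [1]. Hence, for $\gamma>2-\sqrt3\approx0.27$, the only maximizer is $\pi$ itself, unless all advantages vanish. That algorithm is monotone because it does not move.

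## III. The Impact of Data Heterogeneity on Local Training

This section first identifies all drift-free rules and then bounds their speed. It then relaxes drift-freeness and averaging in turn.

### A. Characterization of Drift-Free Rules

**Theorem 1.** *Fix $\varepsilon>0$, $N\ge2|\mathcal A|+1$, an initial distribution $\mu$, and a fully mixed policy $\pi$. Let $u$ be a bounded $\mathbb R^m$-valued function on the MDPs with initial distribution $\mu$. The following are equivalent.*

1. *$\sum_nu(\mathcal M_n)=0$ for every federation in $\mathfrak F(N,\varepsilon,\mu)$ whose unique optimal policy is $\pi$.*
2. *There is a linear map $G:\mathcal T\to\mathbb R^m$ such that*
$$u(\mathcal M)=G\,g_{\mathcal M}(\pi)\quad\text{for every }\mathcal M=(\mu,P,r).\tag{3}$$

Appendix A contains the proof. Applied to $u(\cdot,\theta)$, the theorem says that a drift-free agent uploads one preconditioned gradient. The preconditioner may depend on the round and on the broadcast model, but not on $P$ or $r$. Anything else that the agent has learned, including its optimal policy, cannot affect its upload. With two actions, five agents suffice to force this.

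**Remark 2.** Private randomness and warm starts do not help. The proof places every MDP in a federation whose unique optimum is $\pi$. For an injective parameterization, monotonicity in expectation forces the updates of that federation to sum to zero almost surely. Independent updates must then each be deterministic. Similarly, if the guarantee holds whatever an agent has stored from earlier rounds, then its update cannot depend on what is stored.

### B. Number of Communication Rounds

Choose a norm on $\mathbb R^m$ and a step bound $\Delta$ such that
$$\|\pi_\theta-\pi_{\theta'}\|_\infty\le\|\theta-\theta'\|,\qquad\|u(\mathcal M,\theta)\|\le\Delta,\tag{4}$$
where $\|\cdot\|_\infty$ is the largest absolute entry. When policy tables are averaged, (4) holds automatically with $\Delta=1$. For other parameterizations, $\Delta$ acts as a trust-region radius.

**Corollary 1.** *Let $\varepsilon>0$ and $N\ge2|\mathcal A|+1$. Suppose a rule satisfies (4) and is drift-free on $\mathfrak F(N,\varepsilon,\mu)$. Then, for every $\mathcal M=(\mu,P,r)$, fully mixed $\pi=\pi_\theta$ and baseline $b$,*
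$$\|u(\mathcal M,\theta)\|\le\frac{\Delta}{\gamma H}\sum_{s,a}\rho^\pi_{\mathcal M}(s)\,\big|Q^\pi_{\mathcal M}(s,a)-b(s)\big|.$$

An agent with a small gradient must therefore take a small step, even when it knows a much better policy.

For $H\ge2$, put $L=\lfloor H\rfloor$. The *lock* is the following MDP on $\mathcal S=\{1,\dots,L+1\}$, started in state 1. In a state $s\le L$, action 1 leads to $s+1$ and every other action ends the episode. State $L+1$ is absorbing and pays 1 per step. All other rewards are zero. Thus
$$\eta_{\rm lock}(\pi)=\gamma^LH\prod_{s\le L}\pi(1|s),\qquad\eta^*=\gamma^LH\ge H/4.\tag{5}$$
*Running on the lock* means that every agent holds this MDP and that the initial policy $\pi^0$ is uniform.

**Theorem 2.** *Let $H\ge2$, $\varepsilon>0$ and $N\ge2|\mathcal A|+1$, and let $\mu$ be the point mass at state 1. Suppose that the rule of every round satisfies (4) and is drift-free on $\mathfrak F(N,\varepsilon,\mu)$. Then, running on the lock,*
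$$\eta^*-\eta(\pi^t)\ge\frac H{10}\qquad\text{for all }t\le\frac{|\mathcal A|^{L-2}}{e\,\Delta L^2}.$$
*In particular, this holds with $\Delta=1$ for all monotone rules that average policy tables.*

The number of rounds is close to the number of action sequences of length $L$, although each agent could solve the task alone. The delay arises because the rule must also be safe in federations that the agent cannot rule out.

The same conclusion holds when only the transition kernels may differ.

**Corollary 2.** *Let $H\ge4$, $0<\varepsilon\le1/H$ and $N\ge2|\mathcal A|+1$. There is an MDP, with two single-action absorbing states, that has the following property. Suppose the rules satisfy (4) and are drift-free on the federations in $\mathfrak F(N,3\varepsilon,\mu)$ with a common reward function. If all agents hold this MDP and $\pi^0$ is uniform, then*
$$\eta^*-\eta(\pi^t)\ge\frac{\varepsilon H^2}{30}\qquad\text{for all }t\le\frac{|\mathcal A|^{\lfloor H/2\rfloor-2}}{e\,\Delta H^2}.$$

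Corollary 1, Theorem 2 and Corollary 2 are proved in Appendix B. In the class of Corollary 2, the returns of two agents differ by at most $3\varepsilon H^2$. Any one agent's optimal policy is therefore $6\varepsilon H^2$-optimal for the federation. So, for exponentially many rounds, drift-free averaging has no better worst-case error than a single agent working alone, up to a constant.

### C. Trade-off between Drift and Speed

Practical methods accept some drift. Consider two actions, averaging of policy tables, and rules that do not depend on the number or weights of the agents. Define the *drift* $\delta_t$ of round $t$ as the supremum of $\|\pi^+-\pi\|_\infty$ over all fully mixed $\pi$ and all federations whose unique optimal policy is $\pi$.

**Theorem 3.** *Let $H\ge2$. If $\eta^*-\eta(\pi^T)<H/10$ when running on the lock, then*
$$10^5\sum_{t<T}\delta_t+TL\,(2/3)^{L-1}\ge\frac16.$$
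*Conversely, for $\delta\in(0,1]$, let each agent return $(1-\delta)\pi+\delta\pi^*_{\mathcal M}$, where $\pi^*_{\mathcal M}$ is a fixed optimal policy of its MDP. This rule has drift at most $\delta$. On every federation of identical agents, its error is below $H/10$ once $T>\delta^{-1}\log(20H)$.*

The proof is in Appendix C. Unless $\delta$ is exponentially small, drift $\delta$ costs $\Omega(1/\delta)$ rounds. In the worst case, no penalty improves on damped, unpenalized local training by more than a factor $O(\log H)$.

### D. General Aggregation Rules

One might hope to escape by normalizing or rescaling at the server. Let each agent therefore send an arbitrary message $u_t(\mathcal M_n,\pi)\in\mathbb R^m$, and let the server apply an arbitrary function to the average:
$$\pi^+=\Psi_t\Big(\pi,\sum_nq_nu_t(\mathcal M_n,\pi)\Big).$$
Call this protocol *non-stalling* if $\pi^+\ne\pi$ whenever $\pi$ is fully mixed and the gradient of $\eta$ at $\pi$ is nonzero.

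**Theorem 4.** *Let $H\ge2$ and $|\mathcal A|=2$, and let $\mathcal S$ be the state space of the lock. Suppose the protocol is monotone and non-stalling on all federations in every round. Then $m\ge|\mathcal S|$. If $m=|\mathcal S|$, the size of a policy, then running on the lock,*
$$\eta^*-\eta(\pi^t)\ge\frac H{10}\qquad\text{for all }t\le\frac{(3/2)^{L-1}}{768\,L(L+1)}.$$

The proof is in Appendix D. The next section shows that $m=2|\mathcal S|$ suffices for $O(H)$ rounds.

## IV. The Proposed Algorithm: Visitation-Weighted Aggregation

We keep a KL-penalized local objective in the spirit of [1] and change the aggregation step. Agent $n$ maximizes
$$\sum_s\rho_n^\pi(s)\big[\langle\pi',A_n^\pi\rangle_s-\lambda D_{KL}(\pi'\|\pi)_s\big].$$
In softmax logits, a maximizer is $\theta_n=\theta+A_n^\pi/\lambda$.

### A. Choice of the Weights

The visitation frequency cancels from this local step, whereas Theorem 1 requires it in the upload. Suppose each agent also sends weights $w_{\mathcal M_n}(s)\ge0$. The server averages row $s$ of the local logits with weights proportional to $q_nw_{\mathcal M_n}(s)$, and leaves rows of zero total weight unchanged.

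**Corollary 3.** *In the setting of Theorem 1, suppose that the weights are bounded and that the round returns $\pi$ whenever $\pi$ is the unique optimal policy. Then there are numbers $c(s)$, independent of $P$ and $r$, such that $w_{\mathcal M}(s)=c(s)\rho^\pi_{\mathcal M}(s)$ whenever $A^\pi_{\mathcal M}(s,\cdot)\ne0$.*

A positive factor $c(s)$ cancels in the average. This leads to the following algorithm.

> **Algorithm 1.** KL-penalized training with visitation-weighted aggregation.
>
> Start from $\theta^0=0$. In round $t=0,1,\dots$:
>
> 1. The server broadcasts $\theta^t$, with softmax policy $\pi^t$.
> 2. Agent $n$ evaluates $\rho_n^t$ and $A_n^t$ under $\pi^t$. It uploads $\rho_n^t$ and $\theta_n^{t+1}=\theta^t+A_n^t/(2H)$.
> 3. The server computes $\bar\rho^t=\sum_nq_n\rho_n^t$. Wherever $\bar\rho^t(s)>0$, it sets
> $$\theta^{t+1}(s,\cdot)=\sum_n\frac{q_n\rho_n^t(s)}{\bar\rho^t(s)}\,\theta_n^{t+1}(s,\cdot).$$
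> The other rows are unchanged.

### B. Monotonic Improvement and Convergence

Put $\bar A^t(s,a)=\sum_nq_n\rho^t_n(s)A_n^t(s,a)/\bar\rho^t(s)$, with $\bar A^t(s,a)=0$ if $\bar\rho^t(s)=0$.

**Theorem 5.** *On every federation, Algorithm 1 satisfies*
$$\eta(\pi^{t+1})-\eta(\pi^t)\ge2H\sum_s\bar\rho^t(s)D_{KL}(\pi^{t+1}\|\pi^t)_s,\tag{6}$$
$$\min_{t<T}\sum_{s,a}\bar\rho^t(s)\pi^t(a|s)\bar A^t(s,a)^2\le\frac{8eH^2}T.\tag{7}$$
*If the agents share the transition kernel, and also share either the rewards or the initial distribution, then*
$$\eta^*-\eta(\pi^T)\le\frac{2H^2(1+\log|\mathcal A|)}T.\tag{8}$$

Corollary 3 and Theorem 5 are proved in Appendix E. The sum in (7) is the squared norm of the global gradient in the pooled Fisher metric. Neither the penalty coefficient nor the bounds depend on $|\mathcal S|$, on $N$, or on a heterogeneity level.

## V. Discussion

**How large is the gap?** Take two actions and $\gamma=0.99$. By Theorem 2, every monotone rule that averages policy tables needs more than $10^{25}$ rounds to bring the error on the lock below $H/10$. By (8), Algorithm 1 needs at most 3387. These figures are evaluations of the bounds, not simulations.

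**Which heterogeneity is responsible?** On $\mathfrak F(N,0,\mu)$, all agents have the same visitation frequencies. Algorithm 1 then coincides with plain averaging of bounded logit updates, and it is both monotone and fast. Theorem 2 is therefore false at $\varepsilon=0$ and true for every $\varepsilon>0$.

**What is not covered?** The lower bounds concern guarantees that hold from every broadcast policy, as in [1], [5]. They do not apply to methods that rely on server memory or control variates [9], [20]. The lock has poor state coverage under the initial policy; for other tasks, our restriction is Corollary 1. Theorem 5 assumes tabular policies and exact local evaluation. When the kernels differ, it gives only the stationarity bound (7), not global optimality.

## VI. Conclusion

Local training followed by plain averaging can preserve optimal policies only by reducing to a single gradient step. It is then exponentially slow in the worst case, whichever penalty is used. Tolerating drift helps no more than damping does, up to a logarithmic factor. Monotonic improvement and fast training become compatible once the server learns how often each agent visits each state. Finding a compact substitute for these weights under function approximation remains open.

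## Appendix A: Proof of Theorem 1

Call a kernel *interior* if all its entries and all its termination probabilities are positive. Interior kernels form a convex dense subset of all kernels. Let $\mathcal B(P^\circ)$ be the set of kernels at distance less than $\varepsilon/2$ from $P^\circ$. All MDPs in this appendix have initial distribution $\mu$, so we write them as $(P,r)$.

We first construct a few nearly identical environments that together make $\pi$ the unique optimum.

**Lemma 1.** *For every interior $P^\circ$, there exist $c>0$ and $2(|\mathcal A|-1)$ MDPs with kernels in $\mathcal B(P^\circ)$ whose total return $F$ satisfies*
$$F(\pi')\le F(\pi)-c\|\pi'-\pi\|_F^2\quad\text{for all policies }\pi'.$$

*Proof.* Fix an action $b$ and let $f(s,a)=\mathbf 1[a=b]-\pi(b|s)$. Consider the two MDPs $(P^+,-f)$ and $(P^-,f)$, where
$$P^\pm(s'|s,a)=P^\circ(s'|s,a)\pm\xi f(s,a)\mathbf 1[s'=s].$$
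For small $\xi>0$, these are kernels in $\mathcal B(P^\circ)$.

Given $\pi'$, put $x(s)=\pi'(b|s)-\pi(b|s)$ and $X=\operatorname{diag}(x)$. Let $K$ be the state transition matrix of $\pi'$ under $P^\circ$. The two MDPs have transition matrices $K\pm\xi X$ and mean rewards $\mp x$. Let $R_\pm=(I-\gamma K\mp\gamma\xi X)^{-1}$. Since $R_+-R_-=2\gamma\xi R_-XR_+$, their total return is
$$\mu^\top(R_--R_+)x=-2\gamma\xi\;x^\top\operatorname{diag}(\mu^\top R_-)\,R_+\,x.\tag{9}$$

As $\xi\to0$, the matrix in this quadratic form tends to $DR$, where $R=(I-\gamma K)^{-1}$, $\rho^\top=\mu^\top R$ and $D=\operatorname{diag}(\rho)$. The convergence is uniform in $\pi'$, by continuity on a compact set.

Put $y=Rx$. The rows of $K$ sum to at most one, and $\gamma\rho^\top K=\rho^\top-\mu^\top\le\rho^\top$. Using $2y_sy_{s'}\le y_s^2+y_{s'}^2$, we obtain
$$x^\top DRx=\sum_s\rho(s)y_s^2-\gamma\sum_{s,s'}\rho(s)K(s,s')y_sy_{s'}\ge\frac{1-\gamma}2\sum_s\rho(s)y_s^2.$$
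Moreover, $\rho(s)\ge\gamma\min P^\circ>0$ and $\|x\|_2\le(1+\sqrt{|\mathcal S|})\|y\|_2$. Hence $x^\top DRx\ge c_0\|x\|_2^2$, with $c_0>0$ independent of $\pi'$. For small $\xi$, expression (9) is therefore at most $-\gamma\xi c_0\|x\|_2^2$ for all $\pi'$. It vanishes at $\pi'=\pi$.

Take such a pair for every action $b$ but one, and write $x_b$ for the corresponding vector. Rows of $\pi'-\pi$ sum to zero, so $\|\pi'-\pi\|_F^2\le|\mathcal A|\sum_b\|x_b\|_2^2$. This proves the lemma. ∎

*Proof of Theorem 1.* At a fully mixed optimum, the agents' gradients sum to zero. So statement 2 implies statement 1.

Now assume statement 1, and write $g(P,r)$ for the gradient at $\pi$. Fix an interior $P^\circ$, and call the MDPs of Lemma 1 the *anchors*. Let $k=N-2(|\mathcal A|-1)\ge3$. Call a list of $k$ MDPs with kernels in $\mathcal B(P^\circ)$ *admissible* if its total return $F'$ satisfies
$$F'(\pi')-F'(\pi)\le\tfrac c2\|\pi'-\pi\|_F^2\quad\text{for all }\pi'.$$
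An admissible list and the anchors form a federation in $\mathfrak F(N,\varepsilon,\mu)$ with unique optimum $\pi$. Hence the sum of $u$ is the same over every admissible list. Denote this sum by $kz$, and put $v=u-z$. Then $v$ sums to zero over every admissible list.

*Step 1: linearity in the reward.* Let $P\in\mathcal B(P^\circ)$. The list of $k$ copies of $(P,0)$ is admissible, so $v(P,0)=0$. We may therefore pad shorter lists with such MDPs.

If $r_1+r_2+r_3=0$, the MDPs $(P,r_i)$ have total return zero, so $\sum_iv(P,r_i)=0$. Thus $v(P,\cdot)$ is odd and additive on the cube of rewards. The formula $\Lambda_P(r)=2^jv(P,2^{-j}r)$, for large $j$, extends it to an additive map on $\mathbb R^{\mathcal S\times\mathcal A}$. This map is bounded near the origin, so it is continuous and hence linear.

*Step 2: dependence on the gradient only.* Suppose $g(P,r)=g(P^\circ,r^\circ)$. The function $\eta_{(P,r)}-\eta_{(P^\circ,r^\circ)}$ is smooth on the compact convex set of policies and has zero gradient at $\pi$. It therefore differs from its value at $\pi$ by at most $C\|\pi'-\pi\|_F^2$, for some $C$. For small $\tau>0$, the padded list $(P,\tau r),(P^\circ,-\tau r^\circ)$ is then admissible. By Step 1,
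$$\Lambda_P(r)=\Lambda_{P^\circ}(r^\circ).\tag{10}$$

The linear map $g(P^\circ,\cdot)$ is onto $\mathcal T$. Indeed, a reward with $\pi$-mean zero in every state is its own advantage function, and all visitation frequencies in (2) are positive. Taking $P=P^\circ$ in (10) shows that $\Lambda_{P^\circ}=G\circ g(P^\circ,\cdot)$ for a linear map $G$. Then (10) and surjectivity give
$$u(P,r)=z+G\,g(P,r)\quad\text{for all }P\in\mathcal B(P^\circ).$$

*Step 3: the constant vanishes.* Sum this identity over the anchors and $k$ zero-reward MDPs. Both the updates and the gradients sum to zero, so $Nz=0$.

*Step 4: one map serves all kernels.* Suppose two interior kernels are at distance less than $\varepsilon/2$. Both of their maps $G$ satisfy (3) at either kernel, where the gradients span $\mathcal T$. So the two maps coincide. By convexity, all interior kernels have the same $G$. By density, every kernel lies in some $\mathcal B(P^\circ)$. ∎

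## Appendix B: Proofs of Corollary 1, Theorem 2 and Corollary 2

*Proof of Corollary 1.* Consider the MDP in which every transition leads to $s$, and the reward is 1 at $(s,a)$ and zero elsewhere. Its gradient is $\rho(s)e_{s,a}$, with $\rho(s)\ge\gamma H$. By (3) and (4), $\|Ge_{s,a}\|\le\Delta/(\gamma H)$. The same $G$ applies to $\mathcal M$, so the claim follows from (2). ∎

*Proof of Theorem 2.* Let $\mathcal U$ be the set of policies whose entries are all within $1/(L|\mathcal A|)$ of $1/|\mathcal A|$. These policies are fully mixed and have entries at most $3/4$. By (5), their error is at least $\frac H4(1-\frac9{16})\ge\frac H{10}$.

For $\pi\in\mathcal U$ and $s\le L$, we have $Q^\pi(s,a)=0$ for $a\ne1$, and
$$\rho^\pi(s)Q^\pi(s,1)=\gamma^LH\prod_{j\le L,\ j\ne s}\pi(1|j)\le e\gamma H\,|\mathcal A|^{-(L-1)}.$$
At state $L+1$, all action values equal $H$. Apply Corollary 1 with $b(L+1)=H$ and $b=0$ elsewhere. By (4), a round that starts in $\mathcal U$ changes each entry of the policy by at most $e\Delta L|\mathcal A|^{-(L-1)}$. By induction, $\pi^t\in\mathcal U$ for all $t\le|\mathcal A|^{L-2}/(e\Delta L^2)$. ∎

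*Proof of Corollary 2.* Let $\gamma'=\gamma(1-\varepsilon)$, whose horizon $H'$ lies in $[H/2,H]$. Given $\mathcal M=(\mu,P,r)$ with discount $\gamma'$, build $\widehat{\mathcal M}$ with discount $\gamma$ as follows. Add absorbing states $\oplus$ and $\ominus$ with rewards $+1$ and $-1$, set all other rewards to zero, and let
$$\widehat P(s'|s,a)=(1-\varepsilon)P(s'|s,a),\quad\widehat P(\oplus|s,a)=\varepsilon\tfrac{1+r(s,a)}2,\quad\widehat P(\ominus|s,a)=\varepsilon\tfrac{1-r(s,a)}2.$$
The Bellman equation gives $\eta_{\widehat{\mathcal M}}=\gamma\varepsilon H\,\eta_{\mathcal M}$. All these MDPs share one reward function, and $\|\widehat P_n-\widehat P_k\|\le\|P_n-P_k\|+2\varepsilon$.

Hence the rule $\mathcal M\mapsto u(\widehat{\mathcal M},\theta)$ satisfies the hypotheses of Theorem 2 with discount $\gamma'$. On the image of the lock, the error is at least $\gamma\varepsilon HH'/10\ge\varepsilon H^2/30$ for the stated number of rounds. ∎

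## Appendix C: Proof of Theorem 3

Write $S=|\mathcal S|=L+1$, and identify a policy with $p\in[0,1]^S$, where $p_s=\pi(1|s)$. Gradients in this appendix and the next are taken with respect to $p$.

We form nonnegative combinations of MDPs. Their returns, gradients and updates are the corresponding weighted sums. Dividing by the total weight gives a federation with the same optimal policies.

**Lemma 2.** *Let $H\ge2$.*

1. *For every $g\in\mathbb R^S$, there is a combination $\mathcal L_g$ of total weight $\|g\|_1/H$ whose return at $p'$ is $\langle g,p'\rangle$.*
2. *For every $p\in(0,1)^S$, there is a federation $\mathcal F_p$ whose return satisfies $\eta(p')\le\eta(p)-\frac H{64S}\|p'-p\|_2^2$ for all $p'$.*

*Proof.* Let $\mathcal E_{s,b}$ start in $s$, stay there forever, and pay $b$ for action 1 and zero for action 2. Its return is $bHp'_s$. For the first claim, give weight $|g_s|/H$ to $\mathcal E_{s,\operatorname{sign}g_s}$.

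Let $\mathcal C_s$ start in $s$ and pay $-1$ per step. Action 2 ends the episode with probability $1/H$; otherwise the state remains $s$. Its return is $-H/(1+\gamma(1-p'_s))$. The second derivative of this function is at most $-H\gamma^2/4\le-H/16$. Its first derivative at $p_s$ is cancelled by that of $\mathcal E_{s,b_s}$, where $b_s=\gamma/(1+\gamma(1-p_s))^2$. Give weight $1/(2S)$ to each $\mathcal C_s$ and each $\mathcal E_{s,b_s}$, and apply Taylor's theorem. ∎

Let $\mathcal K=[\frac13,\frac23]^S$ and $\omega=L(2/3)^{L-1}\le4/3$. On $\mathcal K$, the gradient $g$ of the lock satisfies $\|g\|_1\le H\omega$, and the error is at least $5H/36>H/10$.

**Lemma 3.** *For $p\in\mathcal K$ and every policy $p+x$,*
$$\eta_{\rm lock}(p+x)-\eta_{\rm lock}(p)-\langle g,x\rangle\le\frac{504H}S\|x\|_2^2.$$

*Proof.* Let $\beta=L^{-1}\sum_{s\le L}x_s^2$. If $\beta\ge1/144$, the left side is at most $H+H\omega\le\frac73H\le336H\beta$.

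Otherwise, the first $L$ coordinates have mean at most $3/4$ along the segment from $p$ to $p+x$. By the inequality of arithmetic and geometric means, any $L-2$ of them have product at most $e^2(3/4)^{L-2}$. Also, $(\sum_{s\le L}|x_s|)^2\le L^2\beta$. Taylor's theorem then bounds the left side by
$$\tfrac12e^2L^2(3/4)^{L-2}H\beta\le45H\beta,$$
where we used $L^2(3/4)^{L-2}\le12$. In both cases, the claim follows from $S\le3L/2$. ∎

*Proof of Theorem 3.* Let $p\in\mathcal K$ and $\kappa=2^{-15}$, so that $504\kappa<1/64$. By Lemmas 2 and 3, $p$ is the unique optimum of both $\mathcal F_p$ and
$$\mathcal F_p+\kappa\,(\text{lock}+\mathcal L_{-g}).$$
The second combination has total weight at most 2. Their updates in round $t$ thus have sup-norm at most $\delta_t$ and $2\delta_t$, respectively. Every individual update has sup-norm at most 1, so $\mathcal L_{-g}$ has an update of sup-norm at most $\omega$. Subtracting gives
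$$\|u_t(\text{lock},p)\|_\infty\le3\delta_t/\kappa+\omega\le10^5\delta_t+\omega.$$
To reach error below $H/10$, the iterates must leave $\mathcal K$. This requires a displacement of at least $1/6$. Summing up to the first exit proves the lower bound.

The damped rule moves each entry by at most $\delta$, which bounds its drift. For identical agents, $\pi^T-\pi^*=(1-\delta)^T(\pi^0-\pi^*)$. By (1), the error is at most $2H^2(1-\delta)^T$. ∎

## Appendix D: Proof of Theorem 4

*Proof.* Fix a round and a fully mixed policy $p$. Suppose two federations $\nu_1$ and $\nu_2$ have the same averaged message, and let $g_1$ and $g_2$ be their gradients. By Lemma 2 and smoothness, $p$ is the unique optimum of
$$\mathcal F_p+\kappa(\nu_1+\mathcal L_{-g_1})$$
for small $\kappa>0$. Monotonicity forces the server to return $p$. Replacing $\nu_1$ by $\nu_2$ does not change the averaged message, so the server again returns $p$. The gradient is now a positive multiple of $g_2-g_1$. Since the protocol is non-stalling, $g_1=g_2$.

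By separating positive and negative coefficients, we see that
$$\sum_ic_i\,u(\mathcal M_i)\ \longmapsto\ \sum_ic_i\,g_{\mathcal M_i}\qquad\Big(\sum_ic_i=0\Big)$$
is a well-defined linear map on a subspace of $\mathbb R^m$. The MDPs $\mathcal E_{s,b}$ show that it is onto $\mathbb R^S$, so $m\ge S$. If $m=S$, the map is injective. Federations with equal gradients then send equal averaged messages and receive the same new policy.

The claimed bound on $t$ is below 1 for $L<8$. So assume $L\ge8$, which gives $\omega\le1/2$. Let $p\in\mathcal K$, let $g$ be the gradient of the lock, and let $p+x$ be the server's output on the lock. The federation $(1-\|g\|_1/H)\mathcal F_p+\mathcal L_g$ also has gradient $g$, so it too receives $p+x$. Monotonicity on this federation gives
$$0\le\langle g,x\rangle-\frac H{128S}\|x\|_2^2.$$
Hence $\|x\|_\infty\le\|x\|_2\le128S\omega$. The iterates therefore remain in $\mathcal K$ for all $t\le1/(768S\omega)$. ∎

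## Appendix E: Proofs of Corollary 3 and Theorem 5

*Proof of Corollary 3.* Let $\tilde A_{\mathcal M}$ be the advantage matrix with each row centered to sum to zero. Row $s$ of $g_{\mathcal M}$ is then $\rho_{\mathcal M}(s)\tilde A_{\mathcal M}(s,\cdot)$. The round returns $\pi$ exactly when $\sum_nw_{\mathcal M_n}(s)\tilde A_{\mathcal M_n}(s,\cdot)=0$ for all $s$. Theorem 1 gives
$$w_{\mathcal M}(s)\tilde A_{\mathcal M}(s,\cdot)=(Gg_{\mathcal M})(s,\cdot).$$

For an interior kernel, every $g\in\mathcal T$ is a positive multiple of some $g_{\mathcal M}$. So $(Gg)(s,\cdot)$ is a scalar multiple of $g(s,\cdot)$ for every $g$. In particular, it vanishes when $g(s,\cdot)$ does, and is therefore a linear function of that row alone. A linear map for which every nonzero vector is an eigenvector is scalar. Hence $(Gg)(s,\cdot)=c(s)g(s,\cdot)$, and the claim follows. ∎

The next lemma is a variant of the softmax surrogate bound in [17].

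**Lemma 4.** *For every MDP and all fully mixed $\pi$ and $\pi'$,*
$$\eta_{\mathcal M}(\pi')-\eta_{\mathcal M}(\pi)\ge\sum_s\rho^\pi(s)\big[\langle\pi',A^\pi\rangle_s-2HD_{KL}(\pi\|\pi')_s\big].$$

*Proof.* Represent termination by a single-action absorbing state of reward zero, and then add 1 to every reward. The new rewards $\tilde r$ are nonnegative, and $\tilde Q=Q^\pi+H\in[0,2H]$. Let $\ell=\pi'/\pi$, and let $\ell_j$ be its value at time $j$. Since $y-1\ge\log y$,
$$\begin{aligned}\eta_{\mathcal M}(\pi')-\eta_{\mathcal M}(\pi)&=\sum_t\gamma^t\,\mathbb E_\pi\Big[\tilde r_t\Big(\prod_{j\le t}\ell_j-1\Big)\Big]\\&\ge\sum_t\gamma^t\,\mathbb E_\pi\Big[\tilde r_t\sum_{j\le t}\log\ell_j\Big]=\sum_s\rho^\pi(s)\langle\pi,\tilde Q\log\ell\rangle_s.\end{aligned}$$
Finally, $\tilde Q\log\ell\ge\tilde Q(\ell-1)-2H(\ell-1-\log\ell)$. Averaging this over $a\sim\pi(\cdot|s)$ gives the claim. ∎

*Proof of Theorem 5.* Let $\lambda=2H$. The update is $\pi^{t+1}=\pi^t\exp(\bar A^t/\lambda)/Z_t$, with a normalizer $Z_t(s)$ in each state. Since $\langle\pi^t,\bar A^t\rangle_s=0$,
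$$\langle\pi^{t+1},\bar A^t\rangle_s=\lambda D_{KL}(\pi^{t+1}\|\pi^t)_s+\lambda D_{KL}(\pi^t\|\pi^{t+1})_s.$$
Averaging Lemma 4 over the agents and substituting this identity proves (6).

For (7), fix $s$ and let $\zeta=\bar A^t(s,\cdot)/\lambda$. The values of $\zeta$ lie in an interval of length at most 1. Let $\psi(\tau)=\log\mathbb E_{\pi^t}e^{\tau\zeta}$. For $\tau\in[0,1]$, the tilted distribution proportional to $\pi^te^{\tau\zeta}$ is at least $\pi^t/e$. So $\psi''(\tau)\ge\operatorname{Var}_{\pi^t}(\zeta)/e$, and
$$D_{KL}(\pi^{t+1}\|\pi^t)_s=\int_0^1\tau\psi''(\tau)\,d\tau\ge\frac{\sum_a\pi^t(a|s)\bar A^t(s,a)^2}{8eH^2}.$$
Insert this in (6) and sum over $t$. The total improvement is at most $2H$, which gives (7).

Under the hypothesis of (8), $\eta$ is the return of the single MDP with the common kernel, the averaged rewards and the averaged initial distribution. On its reachable states, $\bar A^t$ is its advantage function. We restrict to these states and follow the argument of [13].

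Jensen's inequality gives $\log Z_t\ge0$, and the update gives $\langle\pi^{t+1},\bar A^t\rangle_s\ge\lambda\log Z_t(s)$. Applying (1) from the initial state $s$ yields
$$V^{\pi^{t+1}}(s)-V^{\pi^t}(s)\ge\lambda\log Z_t(s).$$
For an optimal policy $\pi^*$, identity (1) also gives
$$\eta^*-\eta(\pi^t)=\lambda\sum_s\rho^{\pi^*}(s)\big[D_{KL}(\pi^*\|\pi^t)_s-D_{KL}(\pi^*\|\pi^{t+1})_s+\log Z_t(s)\big].$$
Summed over $t<T$, the right side is at most $\lambda H\log|\mathcal A|+2H^2$. By (6), the summed left side is at least $T(\eta^*-\eta(\pi^T))$. This proves (8). ∎

## References

[1] Z. Xie and S. H. Song, "FedKL: Tackling data heterogeneity in federated reinforcement learning by penalizing KL divergence," arXiv:2204.08125, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

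[3] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," in *Proc. MLSys*, 2020.

[4] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[5] J. Schulman, S. Levine, P. Moritz, M. Jordan, and P. Abbeel, "Trust region policy optimization," in *Proc. ICML*, 2015.

[6] H. Jin, Y. Peng, W. Yang, S. Wang, and Z. Zhang, "Federated reinforcement learning with environment heterogeneity," in *Proc. AISTATS*, 2022.

[7] Z. Xie and S. Song, "Client selection for federated policy optimization with environment heterogeneity," arXiv:2305.10978, 2023.

[8] S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines, "On global convergence rates for federated softmax policy gradient under heterogeneous environments," in *Proc. AISTATS*, 2026.

[9] H. Wang, S. He, Z. Zhang, F. Miao, and J. Anderson, "Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments," in *Proc. ICML*, 2024.

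[10] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[11] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," in *Proc. AISTATS*, 2021.

[12] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[13] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *J. Mach. Learn. Res.*, vol. 22, 2021.

[14] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," *Math. Program.*, 2023.

[15] T. Dimitriadis, T. Fissler, and J. Ziegel, "Osband's principle for identification functions," arXiv:2208.07685, 2022.

[16] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, no. 5, 1997.

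[17] S. Vaswani *et al.*, "A general class of surrogate functions for stable and efficient reinforcement learning," in *Proc. AISTATS*, 2022.

[18] A. Dieuleveut, G. Fort, M. Hegazy, and H.-T. Wai, "Federated majorize-minimization: Beyond parameter aggregation," arXiv:2507.17534, 2025.

[19] G. Lan, H. Wang, J. Anderson, C. Brinton, and V. Aggarwal, "Improved communication efficiency in federated natural policy gradient via ADMM-based gradient updates," in *Proc. NeurIPS*, 2023.

[20] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.
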